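# THE EXACT MINIMAX RISK OF POISSON DEMIXING OVER HÖLDER CLASSES

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ independent counts are drawn from a Poisson mixture whose mixing density is supported on a known interval $[a,b]$ and has there an $r$th derivative that is Lipschitz $\alpha$ with constant $M$. For every $\nu=r+\alpha>0$, the minimax mean integrated squared error (MISE) is shown to be asymptotic to
$$c_\nu M^2\int_a^b[(t-a)(b-t)]^\nu\,dt\;\Big(\frac{\log n}{\log\log n}\Big)^{-2\nu},$$
with an explicit constant $c_\nu$. Hengartner's orthonormal polynomial estimator attains this value for all $\nu$ and $M$ at once. His conjecture on the optimal rate is therefore true, and no estimator improves even the constant.

The main step is to find the exact worst-case mean square error of Fourier sums on every periodic Hölder class.

*AMS subject classifications.* Primary 62G07; secondary 62C20, 41A44, 42A10.

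*Key words and phrases.* Poisson mixtures, demixing, exact minimax constant, Hölder classes, adaptive estimation, Sturm–Hurwitz theorem.

## 1. Introduction

The problem is to recover a density $f$ on $[a,b]$ from independent counts $X_1,\dots,X_n$ with
$$P[X_i=k]=\pi_k(f)=\frac1{k!}\int_a^b t^ke^{-t}f(t)\,dt. \tag{1}$$
Put $\ell_n=\log n/\log\log n$. Kernel estimators were studied by Zhang (1995) and Loh and Zhang (1996). For Hölder smoothness $\nu$, their bounds place the minimax MISE between the orders $(\log n)^{-2\nu}$ and $\ell_n^{-2\nu}$. Hengartner (1997) reached the second order with an orthonormal polynomial estimator that does not use $\nu$. He proved this rate optimal over Sobolev balls and conjectured the same for Hölder balls. He also expected the number of terms giving the best constant to vary with the class.

Later, Roueff and Rydén (2005) extended the rate results. They also proved that the polynomial estimator is asymptotically minimax over certain classes defined by how fast projections on polynomial spaces converge. For such classes the bound on the bias is part of the definition. For a Hölder ball, finding the largest bias is an extremal problem. Recently Fathallah (2026) obtained the order $\ell_n^{-4}$, without its constant, for a $C^2$ ball with boundary conditions.

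In this paper we determine the minimax risk, with its constant, over every Hölder ball. Section 2 computes the maximal risk of the polynomial estimator. Section 3 constructs two densities which show that no estimator does asymptotically better.

The two bounds agree because of a fact about Fourier series: among periodic Hölder functions, the energy at frequencies $N$ and above is maximized by a function with no lower frequencies at all. Korneichuk showed that the same function is the hardest to approximate in the uniform and $L_1$ norms; see Korneichuk (1991). In $L_2$, the sharp Jackson inequality of Chernykh (1967) gives the right order, but it concerns the $L_2$ modulus of continuity and is not sharp on Hölder classes. We have not found the exact $L_2$ result in the literature. It is proved in the Appendix by counting intersections with a family of comparison functions.

## 2. Risk of the orthonormal polynomial estimator

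Fix $0\le a<b<\infty$, $M>0$ and $\nu=r+\alpha$, where $r\ge0$ is an integer and $0<\alpha\le1$. Let $\mathscr F_{\nu,M}$ be the set of probability densities on $[a,b]$ with
$$|f^{(r)}(t)-f^{(r)}(s)|\le M|t-s|^\alpha,\qquad s,t\in[a,b]. \tag{2}$$
As in Hengartner (1997), no boundary conditions are imposed. Write $\|\cdot\|$ for the norm of $L_2[a,b]$ and $\mathscr P_m$ for the polynomials of degree at most $m$.

### 2.1. The estimator and the constant

Let $e_k(t)=\sum_{j\le k}c_{k,j}t^j$ be the orthonormal polynomials on $[a,b]$, and put $(X)_j=X(X-1)\cdots(X-j+1)$. Hengartner's estimator is
$$\hat f_{m,n}=\sum_{k=0}^m\Big\{\frac1n\sum_{i=1}^n\sum_{j=0}^kc_{k,j}(X_i)_j\Big\}e_k .$$
His Lemma A.1 gives $E_f(X)_j=\int t^jf$ and $E_f[(X)_j^2]\le[b(b+j)]^j$. The Legendre recurrence gives $\sum_j|c_{k,j}|\le C^{k+1}$. Hence the mean of $\hat f_{m,n}$ is the projection of $f$ on $\mathscr P_m$, and
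$$\int_a^b\operatorname{Var}_f\hat f_{m,n}(t)\,dt\le (Cm)^m/n,\qquad m\ge1, \tag{3}$$
with $C$ depending only on $a$ and $b$.

Korneichuk's extremal function is defined by
$$g_0(x)=\tfrac12\operatorname{sgn}(x)|2x|^\alpha\quad(|x|\le\pi/2),\qquad g_0(x+\pi)=-g_0(x).$$
It satisfies $|g_0(x)-g_0(y)|\le|x-y|^\alpha$. On $[-\pi/2,\pi/2]$ this follows from concavity, and elsewhere from the symmetry of $g_0$ about $\pm\pi/2$. Its Fourier series is $\sum\eta_k\sin kx$, summed over odd $k\ge1$, where
$$\eta_k=\frac2\pi\int_0^{\pi/2}(2x)^\alpha\sin kx\,dx .$$
Define
$$c_\nu=\frac12\sum_{k\text{ odd}}\frac{\eta_k^2}{k^{2r}},\qquad \Gamma=c_\nu M^2\int_a^b[(t-a)(b-t)]^\nu\,dt. \tag{4}$$
Let $\Phi$ be the $r$th periodic primitive of $g_0$ with mean zero, translated so as to be even. It is a series in $\cos kx$ with $k$ odd, and its mean square is $c_\nu$.

### 2.2. Maximal mean integrated squared error

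The following theorem is proved in the Appendix.

**THEOREM 2.1.** *Let $G$ be real and $2\pi$-periodic, with $|G^{(r)}(x)-G^{(r)}(y)|\le|x-y|^\alpha$ for all $x,y$. For every integer $N\ge1$, its Fourier coefficients $\hat G_k=(2\pi)^{-1}\int_0^{2\pi}G(x)e^{-ikx}dx$ satisfy*
$$\sum_{|k|\ge N}|\hat G_k|^2\le c_\nu N^{-2\nu}.$$
*Equality holds for $G(x)=N^{-\nu}\Phi(Nx)$.*

Applied on short arcs, this bounds the bias.

**THEOREM 2.2.** *We have*
$$\limsup_{m\to\infty}\;m^{2\nu}\sup_{f\in\mathscr F_{\nu,M}}\inf_{P\in\mathscr P_m}\|f-P\|^2\le\Gamma .$$

PROOF. We prove this for all functions satisfying (2). By scaling, take $[a,b]=[-1,1]$ and $M=1$. After subtracting a Taylor polynomial, $|f^{(i)}|\le1$ for $i\le r$. Put $F(\theta)=f(\cos\theta)$. All bounds below are uniform in $f$.

Fix an integer $J\geq1$ and cut the circle into $2J+2$ equal arcs $I_k$. Let $I_k'$ be the slightly longer concentric arc of length $\pi/J$, and put $\sigma_k=\max_{I_k'}|\sin\theta|$. Define $g_k$ on $I_k'$ as follows.

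- If $\alpha<1$, take $g_k=F^{(r)}$. This is $(-\sin\theta)^rf^{(r)}(\cos\theta)$ plus a function with bounded Lipschitz constant. So $g_k$ is Lipschitz $\alpha$ with constant $M_k=\sigma_k^\nu+CJ^{\alpha-1}$, where $C$ depends only on $\nu$.
- If $\alpha=1$, take for $g_k$ a primitive of $(-\sin\theta)^{r+1}f^{(r+1)}(\cos\theta)$. It is Lipschitz with constant $M_k=\sigma_k^\nu$, and $F^{(r+1)}-g_k'$ has bounded Lipschitz constant.

Extend $g_k$ by reflection in the end points of $I_k'$. The extension has period $2\pi/J$ and the same constant $M_k$. Subtract its mean, and let $G_k$ be the $r$th periodic primitive of the result with mean zero.

The Fourier remainder of $G_k$ is even or odd about the end points of $I'_k$, so its mean square over $I_k'$ equals its mean square over the circle. Theorem 2.1 bounds the latter. Also, $F-G_k$ has $r+2$ bounded derivatives on $I_k'$ and extends to a periodic function with the same property. By Jackson's theorem, that extension is uniformly within $O(N^{-r-2})$ of a trigonometric polynomial of degree less than $N$. Adding the Fourier sum of $G_k$ gives a trigonometric polynomial $T_k$ of degree less than $N$ with
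$$\int_{I_k'}(F-T_k)^2\le\Big(\frac\pi Jc_\nu M_k^2+o(1)\Big)N^{-2\nu},\qquad\int_{-\pi}^{\pi}(F-T_k)^2=O(1).$$

Take $d=\lfloor\sqrt m\rfloor$ and $N=m-d$. Let $\psi_k$ be the convolution of the indicator of $I_k$ with the probability density proportional to $(1+\cos\theta)^d$. The $\psi_k$ are nonnegative, have degree at most $d$ and sum to one. Off $I'_k$, $\psi_k$ is exponentially small in $d$. Thus $T=\sum\psi_kT_k$ has degree at most $m$, and $(F-T)^2\le\sum\psi_k(F-T_k)^2$.

The even part of $T$ is $P(\cos\theta)$ for some $P\in\mathscr P_m$, and
$$\|f-P\|^2\le\frac12\int_{-\pi}^\pi(F-T)^2|\sin\theta|\,d\theta\le\Big(\frac{c_\nu}2\sum_k\frac\pi J\sigma_kM_k^2+o(1)\Big)m^{-2\nu}.$$
As $J\to\infty$, the constant on the right tends to $c_\nu\int_0^\pi\sin^{2\nu+1}\theta\,d\theta=\Gamma$. □

**THEOREM 2.3.** *If $m=m(n)\le\ell_n$ and $m/\ell_n\to\kappa\in(0,1]$, then*
$$\sup_{f\in\mathscr F_{\nu,M}}E_f\|\hat f_{m,n}-f\|^2=(1+o(1))\,\Gamma\,(\kappa\ell_n)^{-2\nu}.$$

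REMARKS.

1. The best choice is $\kappa=1$ for every Hölder ball. On these classes, the dependence anticipated in Remark 4 after Theorem 2.3 of Hengartner (1997) does not occur.
2. For $\nu\le1$ we have $c_\nu=\pi^{2\nu}/(8\nu+4)$. For integer $\nu$ we have $c_\nu=8\pi^{-2}\sum_{k\text{ odd}}k^{-2\nu-2}$. In particular, $\Gamma=\pi^2M^2(b-a)^3/72$ for Lipschitz densities.

PROOF. For large $n$,
$$m\log(Cm)\le\log n-\ell_n(\log\log\log n-\log C),$$
so the variance (3) is eventually less than $e^{-\ell_n}$. Theorem 2.2 bounds the squared bias from above. The density $(b-a)^{-1}+\chi_m$ of Lemma 3.2 below has squared bias $\|\chi_m\|^2$, which gives the matching lower bound. □

## 3. Optimal constant

**THEOREM 3.1.** *For all $\nu>0$, $M>0$ and $0\le a<b<\infty$,*
$$\lim_{n\to\infty}\ell_n^{2\nu}\,\inf_{\tilde f_n}\sup_{f\in\mathscr F_{\nu,M}}E_f\|\tilde f_n-f\|^2=\Gamma,$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

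REMARKS.

1. By Theorem 2.3, the single estimator $\hat f_{\lfloor\ell_n\rfloor,n}$ is asymptotically minimax over each Hölder ball. Not knowing $\nu$ and $M$ costs nothing in the limit.
2. The proof shows that a prior on two points is asymptotically least favorable.

As in Hengartner (1997) and Roueff and Rydén (2005), we use a perturbation that the sample cannot detect. To obtain the constant, it must use nearly all of the allowance (2) throughout the interval while remaining exactly orthogonal to $\mathscr P_m$.

**LEMMA 3.2.** *Let $0<\varepsilon<1/3$. For all large $m$ there is a function $\chi_m$ orthogonal to $\mathscr P_m$ such that $(b-a)^{-1}\pm\chi_m\in\mathscr F_{\nu,M}$ and*
$$\liminf_{m\to\infty}m^{2\nu}\|\chi_m\|^2\ge(1-3\varepsilon)\Gamma .$$

PROOF. It suffices to find $\chi_m\perp\mathscr P_m$ that satisfies (2), tends to zero uniformly and has the stated norm. We may therefore take $[a,b]=[-1,1]$ and $M=1$.

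By the Weierstrass theorem there is a function $A$, equal to $(1-x^2)^{r+5/2}$ times a polynomial, with
$$|A(x)|\le(1-\varepsilon)(1-x^2)^{\nu/2},\qquad\int_{-1}^1A^2\ge(1-3\varepsilon)\int_{-1}^1(1-x^2)^\nu\,dx .$$
Let $d$ be the degree of the polynomial $A(x)\sqrt{1-x^2}$. Put $N=m+d+1$, $\theta_x=\arccos x$ and
$$\chi_m(x)=N^{-\nu}A(x)\Phi(N\theta_x).$$
For $P\in\mathscr P_m$, the function $P(\cos\theta)A(\cos\theta)\sin\theta$ on $[0,\pi]$ is a cosine polynomial of degree less than $N$. Hence $\int P\chi_m=0$. Averaging over the oscillations gives $N^{2\nu}\|\chi_m\|^2\to c_\nu\int A^2$.

It remains to check (2). Differentiation gives
$$\chi_m^{(r)}(x)=\sum_{i=0}^rN^{i-\nu}A_i(x)\Phi^{(i)}(N\theta_x),$$
where the $A_i$ do not depend on $N$, and $A_i'$ and $A_i/\sqrt{1-x^2}$ are bounded. The terms with $i<r$ have Lipschitz constant $O(N^{-\alpha})$. In the last term,
$$|A_r(x)|=|A(x)|/\sin^r\theta_x\le(1-\varepsilon)\sin^\alpha\theta_x .$$
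Label two points so that $\sin\theta_x\le\sin\theta_y$. By concavity of the sine, $|x-y|\ge|\theta_x-\theta_y|\sin\theta_x$. Therefore
$$\begin{aligned}|\chi_m^{(r)}(x)-\chi_m^{(r)}(y)|&\le|A_r(x)|\,|\theta_x-\theta_y|^\alpha+O(N^{-\alpha})|x-y|\\&\le(1-\varepsilon+o(1))|x-y|^\alpha .\qquad\square\end{aligned}$$

PROOF OF THEOREM 3.1. The upper bound is Theorem 2.3. For the lower bound, take $m=\lceil(1+\varepsilon)\ell_n\rceil$ and $f_\pm=(b-a)^{-1}\pm\chi_m$.

We use the standard comparison of Poisson mixtures through their moments [see, for example, Wu and Yang (2016)]. Expand $e^{-t}$ in (1) and note that $\int|\chi_m|\le1$. The total variation distance between the two laws of one count is
$$\sum_k|\pi_k(\chi_m)|\le\sum_{l>m}\frac{2^l}{l!}\Big|\int t^l\chi_m\Big|\le e^{2b}\Big(\frac{2eb}m\Big)^m=n^{-1-\varepsilon+o(1)}.$$
So the distance $\delta_n$ between the two laws of the sample tends to zero. Since $\|\tilde f_n-f_+\|^2+\|\tilde f_n-f_-\|^2\ge2\|\chi_m\|^2$, we get
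$$\max_\pm E_{f_\pm}\|\tilde f_n-f_\pm\|^2\ge(1-\delta_n)\|\chi_m\|^2 .$$
Apply Lemma 3.2 and let $\varepsilon\to0$. □

## APPENDIX

### Proof of Theorem 2.1

Let $W\not\equiv0$ be a real trigonometric polynomial of period $2\pi N$ whose frequencies are all at least 1 in absolute value. Let $g$ have the same period and satisfy $|g(x)-g(y)|\le|x-y|^\alpha$. Write $\langle\cdot\rangle$ for the mean over a period. We shall prove the dual inequality
$$-2\langle W'g\rangle\le\big\langle(W^{(r+1)})^2\big\rangle+c_\nu . \tag{5}$$

Three lemmas are needed. The first replaces $(W^{(r+1)})^2$ by a function of $W$ and $W'$ alone. The second uses the absence of low frequencies, and the third uses the Hölder condition.

Several ingredients are classical: Weierstrass's fields of extremals; the construction of a Lagrangian from prescribed orbits, as in Zelenyak (1968); the Sturm–Hurwitz theorem [Hurwitz (1903)]; the averaging of zero counts, as in Kac (1943); and the pairing of points at equal levels in the Korneichuk–Stechkin lemma [Korneichuk (1991)]. The forms we need are proved below.

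**Comparison functions.** Put
$$Q(\phi)=\sum_{k\text{ odd}}\eta_kk^{-2r-1}\cos k\phi .$$
Then $Q^{(2r+1)}=(-1)^{r+1}g_0$ and $\langle(Q^{(r+1)})^2\rangle=c_\nu$. For $0\le i\le2r+1$, the function $Q^{(i)}$ has the symmetries, zeros and signs of the $i$th derivative of the cosine. This is clear for $i=2r+1$, and it passes to smaller $i$ by integrating from a zero forced by symmetry. Off the multiples of $\pi/2$, the statement about signs also holds for $i=2r+2$.

Regard $(s,\phi)$ as polar coordinates on a plane $\Sigma$, and set
$$(\gamma_i,\ \mu,\ w)=\begin{cases}(2r+1+\alpha-i,\ 2\nu,\ 1/s),&s\le1,\\ (1,\ 2,\ 1),&s>1.\end{cases}$$
Define on $\Sigma$
$$\begin{aligned}q_i&=s^{\gamma_i}Q^{(i)}(\phi),&&0\le i\le2r+2,\\ p_i&=2(-1)^{r-i}q_{2r+1-i},&&-1\le i\le r,\\ H_j&=q_{r+1}^2+\sum_{i=j}^{r-1}p_iq_{i+1},&&0\le j\le r.\end{aligned}$$
The function $x\mapsto q_0(s,wx+\theta)$ is a shrunken copy of $Q$ if $s<1$, and a multiple of a translate of $Q$ if $s\geq1$. In neither case does it have a frequency below 1. By the sign pattern, $p_i$ has the sign of $q_{i+1}$, so $H_j\ge0$.

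Write $D=s\,\partial_s$ and use a dot for $w\,\partial_\phi$. Derivatives are taken off the origin and the circle $s=1$. When $q_{2r+2}$ occurs, the rays $\phi\in(\pi/2)\mathbb Z$ are also excluded. We have $Dq_i=\gamma_iq_i$, $\dot q_i=q_{i+1}$ and $\dot p_i=-p_{i-1}$. It follows that
$$DH_j=\mu H_j,\qquad\dot H_j=-p_{j-1}q_{j+1}. \tag{6}$$

For $0\le j\le r$, the map $(u,v)=(q_j,q_{j+1})$ is a homeomorphism of $\Sigma$ onto $\mathbb R^2$, which we call *chart $j$*. Indeed, $\gamma_j,\gamma_{j+1}>0$, and in each quadrant one of $|Q^{(j)}|$, $|Q^{(j+1)}|$ increases strictly from zero while the other decreases strictly to zero. For fixed $u$, the radius $s$ increases with $|v|$. In chart $j$, the chain rule gives for any function $\Psi$
$$\partial_v\Psi=\frac{v\,D\Psi-\gamma_ju\,\dot\Psi}{\Delta_j},\qquad\Delta_j=\gamma_{j+1}q_{j+1}^2-\gamma_jq_jq_{j+2}>0 . \tag{7}$$
In particular,
$$\partial_vH_j=v\,\Omega_j/\Delta_j,\qquad\Omega_j=\mu H_j+\gamma_jp_{j-1}q_j\ge0 .$$

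Still in chart $j$, define
$$P_j(u,v)=\int_0^v\frac{\Omega_j}{\Delta_j}(u,z)\,dz,\qquad L_j(u,v)=vP_j-H_j .$$
For $j=0$ only $u\ne0$ is needed. Convergence of the integral is checked in the next proof. Since $\partial_vL_j=P_j$, the function $L_j$ is convex in $v$. Its tangent lines give
$$L_j(u,z)\ge P_j(\zeta)z-H_j(\zeta)\quad\text{for all }z\in\mathbb R\text{ and all }\zeta\in\Sigma\text{ with }q_j(\zeta)=u. \tag{8}$$
Because $H_r=v^2$ in chart $r$, we have $L_r(u,v)=v^2$.

**LEMMA A.1.** *The function $L_0$ is locally bounded, and*
$$\big\langle(W^{(r+1)})^2\big\rangle\ge\langle L_0(W,W')\rangle .$$

PROOF. There is nothing to prove if $r=0$. Let $1\le j\le r$. Consider $\Omega_j/\Delta_j$ in chart $j$, and $\rho=\Omega_j/\Delta_{j-1}$ in chart $j-1$. Neither involves $q_{2r+2}$. Away from the origin, both are therefore locally bounded, and continuous except on $s=1$.

Near the origin each is
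$$O(s^{2\nu-2\gamma})=O(|v|^{2\nu/\gamma-2}),$$
where $\gamma=\gamma_{j+1}$ for the first and $\gamma=\gamma_j$ for the second. In both cases $\nu\le\gamma<2\nu$, so the bound is integrable in $v$. By dominated convergence, $P_j$ and $\int_0^v\rho\,dz$ are continuous on the whole plane.

By (7), $dq_{j-1}/dq_{j+1}=-\Delta_{j-1}/\Delta_j$ along a curve on which $q_j$ is constant. Now work in chart $j-1$. This observation, together with (6) and (7), gives
$$\partial_uP_j=-\rho,\qquad\partial_vH_j=v\rho-p_{j-1}.$$
Since $H_{j-1}=H_j+vp_{j-1}$, we get $\partial_vH_{j-1}=v(\rho+\partial_vp_{j-1})$. The function $p_{j-1}$ is absolutely continuous in $v$ and vanishes at $v=0$. Therefore
$$P_{j-1}=\int_0^v\rho\,dz+p_{j-1},\qquad L_{j-1}=v\int_0^v\rho\,dz-H_j .$$
For $j=1$, this shows that $P_0$ is finite and $L_0$ is locally bounded.

In the same chart, $V(u,v)=\int_0^vP_j\,dz$ is continuously differentiable, with $\partial_uV=-\int_0^v\rho\,dz$. Apply (8) at the point $\zeta$ whose coordinates in this chart are $(W^{(j-1)}(x),W^{(j)}(x))$. The result is
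$$L_j(W^{(j)},W^{(j+1)})\ge\frac d{dx}V(W^{(j-1)},W^{(j)})+L_{j-1}(W^{(j-1)},W^{(j)}).$$
Take means, and combine the inequalities for $j=r,\dots,1$. □

**Weights for the comparison functions.** Put $\lambda(t)=\alpha(2t)^{\alpha-1}$ for $t>0$. This function is nonincreasing and equals $g_0'$ on $(0,\pi/2)$. Write $H_0=s^\mu U(\phi)$ and $U_*=U(\pi/2)$. By (6), $U'=-2\lambda Q'\ge0$ on $(0,\pi/2)$. Hence, on that interval,
$$2\lambda(\pi/2)Q(\phi)\le U_*-U(\phi)\le2\lambda(\phi)Q(\phi). \tag{9}$$

On the circle $s=1$, each $p_iq_{i+1}$ with $0\le i\le r$ has mean $2c_\nu$, by integration by parts. So $U$ has mean $(2r+1)c_\nu$. By symmetry, these are also the means over $(0,\pi/2)$. There $\phi U'=\alpha p_0q_1$, and averaging $(\phi U)'$ gives
$$U_*=(2\nu+1)c_\nu . \tag{10}$$

Let $\beta\geq0$ be the minimum of $U+\lambda Q$ on $[0,\pi/2]$, with $\lambda(0)$ read as a limit, and let $\phi_*$ be a point where it is attained. The first inequality in (9) shows that $U+\lambda Q<U_*$ just to the left of $\pi/2$. Thus $\phi_*<\pi/2$. Define the nondecreasing function
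$$h(s)=\begin{cases}U_*s^{2\nu},&s\le1,\\U_*+\beta(s^2-1),&s>1.\end{cases}$$

From now on we use chart 0. Put $Y_s=q_0(s,0)$. For $|u|<Y_s$, let $B_s(u)$ be the value of $|v|$ at the points of radius $s$ where $q_0=u$. For $u\ne0$ define
$$K(u,v)=\int_0^\infty\Big[\max\Big(1,\frac{|v|}{B_s(u)}\Big)\mathbf 1\{|u|<Y_s\}-1\Big]\,dh(s).$$
The integrand is at least $-1$, and it vanishes when $s$ exceeds the radius $s(u,v)$. Along $q_0=u$ we have $ds/B_s(u)=s\,|d\phi|/(w\gamma_0|u|)$. So $K$ is bounded on compact subsets of $\{u\ne0\}$. Direct differentiation gives
$$v\,\partial_vK-K=h(s(u,v)),\qquad\partial_vK(u,0)=0 . \tag{11}$$

**LEMMA A.2.** *We have $\langle K(W,W')\rangle\ge-c_\nu$.*

PROOF. Fix $s>0$. Let $Z_T(\theta)$ be the number of zeros in $[0,T]$ of
$$x\mapsto W(x)-q_0(s,wx+\theta).$$
This function is not identically zero, because $Q$ is not a trigonometric polynomial. It is an absolutely convergent sum of nonzero sinusoids with frequencies $1\le\xi_1<\xi_2<\cdots$. After $d$ termwise integrations, with $d$ large and independent of $T$, the first amplitude exceeds the sum of all the others. That primitive has at least $T/\pi-2$ zeros in $[0,T]$. By Rolle's theorem, for every $\theta$,
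$$\liminf_{T\to\infty}Z_T(\theta)/T\ge1/\pi . \tag{12}$$

Where $|W|<Y_s$, define $\psi(x)\in(0,\pi)$ by $q_0(s,\psi(x))=W(x)$. Then $|\psi'|=w|W'|/B_s(W)$. Such a point $x$ is counted by $Z_T(\theta)$ exactly when $\theta\equiv\pm\psi(x)-wx\pmod{2\pi}$. The finitely many points of $[0,T]$ with $|W|=Y_s$ matter only for finitely many $\theta$. The change of variables formula gives
$$\int_0^{2\pi}Z_T(\theta)\,d\theta=\int_0^T\big(|\psi'-w|+|\psi'+w|\big)\mathbf 1\{|W|<Y_s\}\,dx .$$
The sum in parentheses equals $2\max(w,|\psi'|)$. By (12) and Fatou's lemma,
$$\Big\langle\max\Big(1,\frac{|W'|}{B_s(W)}\Big)\mathbf 1\{|W|<Y_s\}\Big\rangle\ge\frac1w=\min(s,1).$$
Integrating against $dh$ and using (10), we obtain
$$\langle K(W,W')\rangle\ge\int_0^1(s-1)\,dh(s)=-\frac{U_*}{2\nu+1}=-c_\nu .\qquad\square$$

**LEMMA A.3.** *Put $R=L_0-K$. For all small $\varepsilon>0$, with integrals taken over one period,*
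$$\int_{|W|>\varepsilon}R(W,W')\,dx\ge-2\int_{|W|>\varepsilon}W'g\,dx .$$

PROOF. The function $R$ is even in each argument. It is enough to treat the set $\{W>\varepsilon\}$, since we may replace $(W,g)$ by $(-W,-g)$.

*Step 1: $R$ is convex in $v$.* Put $E=H_0-h(s)$. By (11), $v\,\partial_vR-R=E$. By (6) and (7),
$$\partial_v^2R=\frac{\partial_vE}v=\frac{DE+\gamma_0p_{-1}q_0}{\Delta_0}.$$
For $0<\phi<\pi/2$, the numerator equals
$$\begin{cases}s^{2\nu}\,[\,2\gamma_0\lambda Q-2\nu(U_*-U)\,],&s<1,\\ 2s^2\,[\,U+\lambda Q-\beta\,],&s>1.\end{cases}$$
The first expression is nonnegative by (9), because $\gamma_0=2\nu+1-\alpha\ge2\nu$. The second is nonnegative by the choice of $\beta$. As $\partial_vR$ is continuous in $v$, convexity follows.

Put $\Pi=|\partial_vR|$. For every $\zeta\in\Sigma$ with $q_0(\zeta)=y>0$, we then have
$$R(y,z)\ge\Pi(\zeta)|z|-E(\zeta),\qquad z\in\mathbb R. \tag{13}$$

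*Step 2: choice of the tangent line.* On the quadrant $0\le\phi<\pi/2$, use the coordinates $t=\phi/w$ and $y=q_0$. For fixed $y>0$, as $|v|$ increases from $0$ to $\infty$, both $s$ and $\phi$ increase, and $t$ increases from $0$ to $\pi/2$. By Step 1,
$$\partial_tE=|v|\,\partial_t\Pi\ge0 .$$
Also $\dot t=1$, $\dot y=-|v|$ and $\dot E=p_{-1}|v|$, so that $\partial_tE-|v|\,\partial_yE=p_{-1}|v|$. Dividing by $|v|$ gives
$$\partial_t\Pi-\partial_yE=p_{-1}=2\lambda(t)\max(1,s)\ge2\lambda(t). \tag{14}$$

Put $y_*=Q(\phi_*)>0$. Let $\tau(y)=Q^{-1}(y)\in[\phi_*,\pi/2)$ for $y\le y_*$, and let $\tau(y)=\phi_*$ for $y>y_*$. For all $t\ge0$ and $y>0$, let $\bar E(t,y)$ and $\bar\Pi(t,y)$ be the values of $E$ and $\Pi$ at $(\min(t,\tau(y)),y)$.

We claim that $\partial_t\bar\Pi-\partial_y\bar E\ge2\lambda(t)$ still holds. For $t<\tau(y)$ this is (14). For $t>\tau(y)$ we have $\partial_t\bar\Pi=0$, and there are two cases.

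- If $y<y_*$, the point $(\tau(y),y)$ has $s=1$. Then $\bar E=U(\tau(y))-U_*$, so $-\partial_y\bar E=2\lambda(\tau(y))$.
- If $y>y_*$, it has $s=y/y_*>1$. Then $\bar E=-s^2\lambda(\phi_*)y_*+\beta-U_*$, so $-\partial_y\bar E=2s\lambda(\phi_*)$.

Both values are at least $2\lambda(t)$, which proves the claim.

Now set
$$S(t,y)=-\int_0^t\bar E(t',y)\,dt' .$$
The function $\bar E$ is continuous. Moreover, $\partial_y\bar E$ is piecewise continuous, and bounded when $y$ stays in a compact subset of $(0,\infty)$. To see this, note that at fixed $t$ the radius $s$ is locally Lipschitz in $y$, and that $U'$ enters $\partial_yE$ only through the bounded function $\phi U'(\phi)$. Hence $S$ is continuous, and continuously differentiable for $y\ne y_*$.

Integrating the claim in $t$, with $\bar\Pi(0,y)=0$, gives
$$\bar\Pi+\partial_yS\ge(2t)^\alpha . \tag{15}$$
We need two more properties of $S$.

(i) It is concave in $t$ and vanishes at $t=0$, so it is subadditive in $t$.

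(ii) It is nonnegative for $y<y_*$. Only points with $s\le1$ occur there, and at those points $E=s^{2\nu}(U-U_*)\le0$.

*Step 3: integration over levels.* Let $y>0$ be neither $y_*$ nor a critical value of $W$. On the circle of length $2\pi N$, the set $\{W>y\}$ is a finite union of arcs $(x_i^-,x_i^+)$. Their half-lengths $t_i(y)$ satisfy
$$-2t_i'(y)=\frac1{|W'(x_i^-)|}+\frac1{|W'(x_i^+)|}.$$
Apply (13) at both ends of an arc, with the coefficients $\bar\Pi(t_i,y)$ and $\bar E(t_i,y)$. Together with (15), this gives
$$\sum_\pm\frac{R(y,W'(x_i^\pm))}{|W'(x_i^\pm)|}\ge2\bar\Pi+2\bar E\,t_i'\ge2(2t_i)^\alpha-2\frac d{dy}S(t_i(y),y). \tag{16}$$

Let $\Lambda(y)=\sum_iS(t_i(y),y)$. As $y$ increases through one of the finitely many critical values, arcs can only shrink to a point or split into arcs of the same total length. By (i), every jump of $\Lambda$ is upward. Also $\Lambda=0$ for large $y$. For a noncritical $\varepsilon<y_*$, it follows from (ii) that
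$$-\int_\varepsilon^\infty\Lambda'(y)\,dy\ge\Lambda(\varepsilon)\ge0 .$$
Finally, $(2t_i)^\alpha\ge g(x_i^+)-g(x_i^-)$. Sum (16) over $i$, integrate over $y>\varepsilon$, and change variables on each interval where $W$ is monotone. We obtain
$$\int_{W>\varepsilon}R(W,W')\,dx\ge2\int_\varepsilon^\infty\sum_i\big[g(x_i^+)-g(x_i^-)\big]\,dy=-2\int_{W>\varepsilon}W'g\,dx .\qquad\square$$

PROOF OF THEOREM 2.1. The function $L_0(W,W')$ is bounded, $K(W,W')$ is bounded below, and $W$ has finitely many zeros in a period. We may therefore let $\varepsilon\to0$ in Lemma A.3. With Lemmas A.1 and A.2, this gives
$$\big\langle(W^{(r+1)})^2\big\rangle\ge\langle L_0(W,W')\rangle\ge-2\langle W'g\rangle+\langle K(W,W')\rangle\ge-2\langle W'g\rangle-c_\nu ,$$
which is (5).

Given $G$, put $g(x)=N^\alpha G^{(r)}(x/N)$. Its coefficient at frequency $k/N$ is $\hat g_k=N^\alpha(ik)^r\hat G_k$. For $N'\ge N$, define $W$ with mean zero by
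$$-W'(x)=\sum_{N\le|k|\le N'}|k/N|^{-2r}\hat g_ke^{ikx/N}.$$
Both $-\langle W'g\rangle$ and $\langle(W^{(r+1)})^2\rangle$ equal $N^{2\nu}\sum_{N\le|k|\le N'}|\hat G_k|^2$. By (5), which is trivial if $W\equiv0$, this quantity is at most $c_\nu$. Let $N'\to\infty$.

The function $N^{-\nu}\Phi(Nx)$ satisfies the hypothesis, has no frequencies below $N$, and has mean square $c_\nu N^{-2\nu}$. So the bound is attained. □
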